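# Patient-Level Mark-Specific Hazard Ratios Under Arbitrary Frailty: Record-Weighted Estimation and Minimax Rates for Recurrent Gap Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal models for recurrent events with a continuous mark, such as the dose of an opioid refill, compare patients who have not yet had their next event. Their hazard ratios therefore mix the effect of a covariate with selection on unobserved risk. We study the patient-level hazard ratio when the frailty is a random function of gap time and mark with unspecified law, and when earlier marks may affect later gaps. The gaps that set a new within-patient record are free of selection, which yields a simple weighted estimator with normal inference. We then determine how well any estimator can do. For a coefficient of smoothness $s$ in the mark, $k$ gaps per patient give the minimax rate $n^{-1/(2+1/s+1/k)}$. With fixed follow-up and bounded frailty, the rate is $(n\log\log n/\log n)^{-s/(2s+1)}$. For categorical covariates this rate cannot be improved even if the frailty is independent of them, smooth in time and close to one. With random follow-up and bounded frailty, the frailty-free rate is attainable exactly when the follow-up tail is at least exponential. Record weighting attains all of these rates.

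## 1 Introduction

After surgery, patients differ both in how soon they refill an opioid prescription and in the dose they receive. Yang et al. (2025) treated the dose as a continuous mark and proposed a marginal proportional hazards model for the gaps between refills. They combined the kernel weights of Sun et al. (2009) with the inverse-count weights of Wang and Chang (1999) and Huang and Chen (2003), and found hazard ratios that vary with dose and sometimes cross one. They left open how to include random effects, how to let marks influence later gaps, and whether other weights are useful.

The first question matters most for their stated goal of individualized prescribing. A marginal hazard conditions on not having refilled yet, and high-risk patients leave the risk set at different speeds in different covariate groups (Hernán, 2010; Aalen et al., 2015). A marginal hazard ratio can consequently exceed one at low doses and fall below one at high doses even though every patient has the same hazard ratio at every dose. Post et al. (2024) formalized the patient-level target as the causal hazard ratio. Liu (2026) showed that, with one survival time per person, the identified set for the mean individual hazard at a given time can be unbounded.

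Existing estimators of patient-level effects give the frailty a specific structure. Likelihood methods use a parametric random effect (Parner, 1998; Zeng and Lin, 2007). The mixed proportional hazards model leaves its distribution free but takes it to be constant over time (Elbers and Ridder, 1982; Honoré, 1993; Alvarez et al., 2021). That literature makes use of short durations, at which selection has barely acted (Horowitz, 1999), and contains lower bounds slower than root-$n$ (Ishwaran, 1996). Stratifying by patient permits arbitrary individual baseline hazards (Ridder and Tunalı, 1999), but it eliminates covariates such as smoking or surgical approach. To our knowledge, it has not been determined how accurately recurrent events reveal the effects of such covariates when each patient has an arbitrary hazard surface of their own.

This paper answers that question with matching upper and lower bounds. In its simplest form the estimator changes one weight. Each completed gap is divided by the number of the patient's completed gaps that are *at least as long*, rather than by their total number. A second form allows earlier doses to affect later gaps.

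The construction draws on three known ideas. Upper records of independent, identically distributed variables form a Poisson process whose intensity is the hazard (Shorrock, 1972). Proportional rates survive averaging over frailty (Lin et al., 2000). A multiplicative covariate effect can be divided out under feedback (Wooldridge, 1997). The lower bounds use moment matching in the tradition of Lepski et al. (1999), through two constructions developed here for censored gap sequences.

Section 2 gives the model, the estimator and the theorems. Section 3 works through an example, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 A Mark-Specific Proportional Hazards Model with Arbitrary Frailty

We have $n$ independent and identically distributed patients. Patient $i$ has gap times $T_{i(j)}\in(0,\infty]$, marks $V_{i(j)}\in[0,1]$ and covariates $Z_{i(j)}\in\mathbb R^p$, for $j\ge1$. The vector $Z_{i(j)}$ is recorded when gap $j$ begins. It may depend on the past in any way, for instance by including the previous dose. Write $Z_i=Z_{i(1)}$. We say there is *no feedback* if $Z_{i(j)}=Z_i$ for all $j$. The index $i$ is dropped when only one patient is involved.

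Each patient has an unobserved, jointly measurable random function $\gamma(t,u)\ge0$ of gap time $t$ and mark $u$. Let $\mathcal H_j$ be generated by $\gamma$, the first $j-1$ gaps and marks, and $Z_{(1)},\dots,Z_{(j)}$. Given $\mathcal H_j$, the mark-specific hazard of gap $j$ is

$$
\lambda_{(j)}(t,u)=\gamma(t,u)\,\lambda_0(t,u)\exp\{\beta(u)^{\mathrm T}Z_{(j)}\},\qquad E\{\gamma(t,u)\mid Z\}=1. \tag{1}
$$

Thus $(T_{(j)},V_{(j)})$ has conditional density $\lambda_{(j)}(t,u)\Pr(T_{(j)}\ge t\mid\mathcal H_j)$. The target is $\beta(v)$ at a fixed mark $v\in(0,1)$.

Apart from its mean, the law of $\gamma$ may depend on $Z$. This accommodates heterogeneous effects. Suppose a randomized binary treatment gives each patient two arbitrary potential hazard surfaces $\lambda^0$ and $\lambda^1$. Then (1) holds whenever $E\lambda^1(t,u)/E\lambda^0(t,u)=e^{\beta(u)}$. This ratio is the mark-specific version of the causal hazard ratio of Post et al. (2024).

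We consider three designs.

- **(D1)** The first $k$ gaps are observed in full.
- **(D2)** Each patient is followed for a fixed time $\tau$.
- **(D3)** Each patient is followed for an observed time $C$ that is independent of everything else. Its survival function $G(t)=\Pr(C\ge t)$ is known, and $EC<\infty$.

In each design, $M$ denotes the number of completed gaps that are observed.

### 2.2 Record-Weighted Estimating Equations

Choose a window $a>0$, and let

$$
I_{(j)}=\mathbb 1\Big\{\max_{l<j}T_{(l)}<T_{(j)}\le a\Big\}
$$

indicate that gap $j$ is a record of length at most $a$. The maximum over an empty set is zero. For each $t\le a$, every patient eventually has a first gap that reaches length $t$, and only that gap can set a record at $t$. Each patient is therefore at risk at $t$ exactly once, whatever their frailty.

The *record weights* are $\omega_{(j)}=I_{(j)}W_j$, where

$$
W_j=\mathbb 1\{j\le M\}\ \text{ in (D1) and (D2)},\qquad W_j=\mathbb 1\{C\ge ja\}/G(ja)\ \text{ in (D3)}. \tag{2}
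$$

These are observable, because $I_{(j)}=1$ forces the first $j$ gaps to end by time $ja$. In (D2) without feedback, one may instead use the *rank weights*

$$
\omega_{(j)}=\frac{\mathbb 1\{T_{(j)}\le a\}}{R(T_{(j)})}\quad(j\le M),\qquad R(t)=\#\{l\le M:T_{(l)}\ge t\}. \tag{3}
$$

These are the jumps of the patient's own Nelson–Aalen estimator, computed from completed gaps. The corresponding weight of Yang et al. (2025) is $1/R(0)$.

We fit a local polynomial of degree $d$ in the mark. Put $K_h(\cdot)=K(\cdot/h)/h$, $x(\xi)=(1,\xi,\dots,\xi^d)^{\mathrm T}$ and $\xi_{ij}=(V_{i(j)}-v)/h$. For $\theta=(\theta_0,\dots,\theta_d)\in\mathbb R^{p(d+1)}$, let $b_{ij}=\sum_l\theta_l\xi_{ij}^l$. Define

$$
\hat\psi_i(\theta)=\frac1a\sum_j\omega_{i(j)}K_h(V_{i(j)}-v)\,e^{b_{ij}^{\mathrm T}(Z_i-Z_{i(j)})}\;x(\xi_{ij})\otimes\{Z_i-\bar Z(b_{ij})\}, \tag{4}
$$

where $\bar Z(b)=\sum_iZ_ie^{b^{\mathrm T}Z_i}/\sum_ie^{b^{\mathrm T}Z_i}$. Let $U=n^{-1}\sum_i\hat\psi_i$, and let $\hat\theta$ be a measurable minimizer of $|U|$ over $\Theta=\{|\theta|\le(d+1)L+1\}$, with $L$ as below. The estimator is $\hat\beta(v)=\hat\theta_0$.

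### 2.3 Asymptotic Results and Statistical Inference

**Regularity Conditions.** Fix $L>1$ and $s\in(0,\infty]$. Put $L_1=Le^L$ and $\Gamma=\sup_{t,u}\gamma(t,u)$, assumed measurable.

- **(C1)** $|Z_{(j)}|\le1$, and $Z$ has a fixed law with nonsingular covariance.
- **(C2)** $L^{-1}\le\lambda_0\le L$. If $s<\infty$, then $d=\lceil s\rceil-1$, the derivatives of $\beta$ of orders $0,\dots,d$ are bounded by $L$, and $|\beta^{(d)}(u)-\beta^{(d)}(u')|\le L|u-u'|^{s-d}$. The value $s=\infty$ means that $\beta$ is constant, $|\beta|\le L$ and $d=0$.
- **(C3)** $\Gamma\le L$.
- **(C3′)** $E\{\exp(\Gamma/L)\mid Z\}\le e$.
- **(C4)** $K$ is a bounded probability density on $[-1,1]$, and $h\le\min(v,1-v)$.

Condition (C3′) is a weaker alternative to (C3). For large $L$ it covers gamma and inverse Gaussian frailties. No smoothness is required of $\gamma$ or $\lambda_0$. When $s=\infty$ we read $1/s=0$ and $h^s=0$; this case includes recurrent events without marks. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the design, $L$, $s$, $v$, $K$ and the law of $Z$.

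**Theorem 1 (Record Identity).** *Under (1), for every integer $m\ge1$ and measurable $g\ge0$,*

$$
E\Big[\sum_{j\le m}I_{(j)}e^{-\beta(V_{(j)})^{\mathrm T}Z_{(j)}}g(T_{(j)},V_{(j)})\,\Big|\,\gamma,Z\Big]=\int_0^a\!\!\int_0^1 g\,\gamma\,\lambda_0\,\{1-F_m(t)\}\,du\,dt, \tag{5}
$$

*where $F_m(t)=\Pr(T_{(1)},\dots,T_{(m)}<t\mid\gamma,Z)$. Under (C1) and (C2), $F_m(t)\le(1-e^{-L_1\Gamma t})^m$. In (D2), the identity also holds for the sum over $j\le M$, with $F_m(t)$ replaced by the conditional probability that no observed gap, complete or censored, reaches length $t$.*

The selection bias that remains is controlled by

$$
\zeta=E\{\Gamma(1-e^{-L_1\Gamma a})^m\},
$$

with $m=k$ in (D1) and $m=\lfloor\tau/a\rfloor$ in (D2). In (D3) we set $\zeta=0$, and the relevant condition is

$$
G(t)\ge e^{-c_0(1+t)}\quad\text{for some }c_0<\infty\text{ and all }t\ge0. \tag{6}
$$

For inference, let $\hat A=\partial U(\hat\theta)$ be the Jacobian. Let $\hat\Omega$ be the leading $p\times p$ block of the sandwich matrix $n^{-2}\hat A^{-1}\{\sum_i\hat\psi_i(\hat\theta)^{\otimes2}\}\hat A^{-\mathrm T}$.

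**Theorem 2 (Risk Bound and Asymptotic Normality).** *Assume (C1), (C2) and (C4). In (D1) and (D2) assume (C3′); in (D3) assume (C3) and (6). There is a constant $a_0>0$ such that, for $a\le a_0$,*

$$
E|\hat\beta(v)-\beta(v)|^2\lesssim\frac1{nah}+h^{2s}+\zeta^2. \tag{7}
$$

*If also $ah\to0$, $nah\to\infty$ and $nah(h^{2s}+\zeta^2)\to0$, then $\hat\Omega^{-1/2}\{\hat\beta(v)-\beta(v)\}$ converges in distribution to a standard normal vector. Both conclusions hold for the record weights and, where defined, the rank weights.*

The main result shows that (7) is unimprovable in order once $a$ and $h$ are well chosen. Let

$$
\mathcal R_n=\inf_{\tilde\beta}\,\sup\,\{E|\tilde\beta-\beta(v)|^2\}^{1/2},\qquad \alpha=\frac1{2+1/s}.
$$

The infimum is over all estimators. The supremum is over all laws satisfying (1), (C1), (C2) and the stated frailty condition.

**Theorem 3 (Minimax Rates).** *As $n\to\infty$, the minimax risk has the following exact orders.*

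| Design | Frailty | Order of $\mathcal R_n$ |
|---|---|---|
| (D1): $k$ gaps | (C3) or (C3′) | $n^{-1/(2+1/s+1/k)}$ |
| (D2): fixed follow-up | (C3′) | $(n/\log n)^{-\alpha}$ |
| (D2): fixed follow-up | (C3) | $(n\log\log n/\log n)^{-\alpha}$ |
| (D3): random follow-up satisfying (6) | (C3) | $n^{-\alpha}$ |

*The estimator $\hat\beta(v)$ attains each rate. In (D3) under (C3), if (6) fails then $\limsup_n n^{\alpha}\mathcal R_n=\infty$. All lower bounds hold within the submodel without feedback.*

The number of gaps thus enters the rate exactly as a degree of smoothness does. For constant $\beta$, one gap gives $n^{-1/3}$, two gaps give $n^{-2/5}$, and any fixed follow-up period gives $n^{-1/2}$ up to a logarithmic factor. One might suspect that this factor comes from rough frailties, or from their dependence on $Z$. The next result shows that it does not.

**Theorem 4 (Independent and Smooth Frailty).** *Suppose $Z$ has finite support, and fix an integer $J\ge0$ and $\epsilon_0>0$. In (D2) under (C3), restrict the model as follows:*

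- *there is no feedback;*
- *$\gamma$ is independent of $Z$;*
- *$\gamma-1$, $\lambda_0-1$ and their first $J$ derivatives in $t$ are bounded in absolute value by $\epsilon_0$.*

*The minimax risk is still of order $(n\log\log n/\log n)^{-\alpha}$, with constants that may depend on $J$.*

Finally, records extract essentially all that is identified about the mean individual hazard at short gap times, with no regression model.

**Theorem 5 (Width of the Identified Set).** *In (D2) without covariates, let the patient's hazard surface $\lambda$ be any random function with values in $[0,L]$. Let $w(t)$ be the supremum of the difference in $E\int_0^t\int_0^1\lambda$ between two laws that generate the same observed data. Then $w(t)=t^{\{1+o(1)\}\tau/t}$ as $t\downarrow0$.*

### 2.4 Model Implementation

Without feedback, $U$ is the gradient of a concave function, so the fit is a standard convex problem. No frailty distribution or baseline hazard has to be estimated.

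In (D2) under (C3), the choices $a=\tau\log\log n/\log n$ and $h\asymp(na)^{-1/(2s+1)}$ attain the minimax rate. For $s<\infty$, a slightly smaller bandwidth gives valid Wald intervals. The last part of Theorem 1 also supplies a check on $a$. The relative error in (5), averaged over patients, is at most $L$ times the proportion of patients whose longest observed gap is shorter than $a$.

Suppose follow-up varies but always lasts at least $\tau$. Truncating it at $\tau$ produces (D2), so Theorem 2 applies however informative the later censoring may be.

## 3 A Worked Example

Take two equally common patient types. The first refills at rate 2, with doses uniform on $(1/2,1]$. The second refills at rate 1, with doses uniform on $[0,1/2]$. A randomized binary covariate doubles every hazard, so $e^{\beta(u)}=2$ for all $u$. The marginal mark-specific hazard ratios at gap time $t$ are

$$
\frac{2(1+e^{-t})}{1+e^{-2t}}\ \text{ at low doses},\qquad\frac{2(1+e^{t})}{1+e^{2t}}\ \text{ at high doses}.
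$$

The first is always at least 2. The second falls below one at $t\approx0.88$ and is about $0.30$ at $t=2$. Selection alone has produced opposite effects at low and high doses.

Now let $\tau=2$ and $a=1/4$, so that $m=8$. In Theorem 1, $F_8(a)\le(1-e^{-1})^8<0.026$ among the treated and $F_8(a)\le(1-e^{-1/2})^8<0.001$ among the controls. The ratio of expected record-weighted counts therefore lies between 1.94 and 2.01 in every dose interval.

## 4 Discussion

Recurrent events allow a patient-level hazard ratio to be estimated almost as fast as a marginal one, without a model for the frailty. Theorems 3 and 4 give the exact order of the remaining cost.

The assumptions that remain are substantive. The frailty surface is shared by all of a patient's gaps. Its mean does not depend on the first-gap covariates, and these include the initial dose if the previous dose is a regressor. The hazard ratio is constant in gap time; if it is not, the estimator describes gaps no longer than $a$.

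The results concern rates rather than optimal constants, and no simulation or data analysis is reported. Theorem 4 does not cover continuous covariates, although Theorem 3 does. Data-driven selection of $a$ and $h$ also remains to be studied.

# Supplementary Materials: Proofs of Theorems 1–5

## S1 Proof of Theorem 1 (Record Identity)

Let $A_j(t)=\{T_{(l)}<t\text{ for all }l<j\}$, which belongs to $\mathcal H_j$. Condition the $j$th term of (5) on $\mathcal H_j$. The factor $e^{-\beta^{\mathrm T}Z_{(j)}}$ cancels the covariate effect in the hazard. The expectation of that term given $(\gamma,Z)$ is therefore

$$
\int_0^a\!\!\int_0^1g\,\gamma\,\lambda_0\,\Pr\{A_j(t),\,T_{(j)}\ge t\mid\gamma,Z\}\,du\,dt.
$$

The event here is $A_j(t)\setminus A_{j+1}(t)$, so the sum over $j\le m$ telescopes to (5). The bound on $F_m$ follows by successive conditioning, since $\Pr(T_{(j)}<t\mid\mathcal H_j)\le1-e^{-L_1\Gamma t}$.

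For the sum over $j\le M$ in (D2), intersect the $j$th event with $\{\sum_{l<j}T_{(l)}+t\le\tau\}\in\mathcal H_j$. The resulting events are disjoint. Their union is the event that some gap reaches length $t$ by time $\tau$. ∎

## S2 Proof of Theorem 2 (Risk Bound and Asymptotic Normality)

Let $\bar z(b)=E(Ze^{b^{\mathrm T}Z})/E(e^{b^{\mathrm T}Z})$. Let $\psi$ be (4) with $\bar z$ in place of $\bar Z$, and put $\mu=E\psi$. Write $\mathbb P_n$ for the average over patients, and define

$$
X=a^{-1}\sum_j\omega_{(j)}K_h(V_{(j)}-v),\qquad\theta^*_l=h^l\beta^{(l)}(v)/l!.
$$

The point $\theta^*$ is at distance at least one from the boundary of $\Theta$. On $\Theta$, $\psi$ and each of its derivatives are $\lesssim X$. We treat the record weights first, and take $a_0\le\tau$ in (D2).

**Step 1: Moments.** Let $X'$ be the part of $X$ with $j\ge2$. We claim that

$$
EX^r\lesssim(ah)^{1-r}\quad(r=1,2,4),\qquad EX'\lesssim a. \tag{S1}
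$$

Put $B_j=I_{(j)}\mathbb 1\{|V_{(j)}-v|\le h\}$ and $q=1-e^{-L_1\Gamma a}$. For $j_1<\dots<j_r$, successive conditioning gives

$$
E(B_{j_1}\cdots B_{j_r}\mid\gamma,Z)\le q^{j_r-r}(2L_1\Gamma ah)^r.
$$

The sum of these bounds over all such indices is $(2L_1\Gamma ah\,e^{L_1\Gamma a})^r$. If $a_0\le1/(8LL_1)$, condition (C3′) gives $E(\sum_jB_j)^r\lesssim ah$ for $r\le4$. Also,

$$
E\sum_{j\ge2}B_j\le E\{2L_1\Gamma ah(e^{L_1\Gamma a}-1)\}\lesssim a^2h.
$$

Since $W_j\le1$ in (D1) and (D2), this proves (S1) for those designs.

In (D3), $W_j$ has mean one and is independent of the gaps, so the first-moment bounds are unchanged. By (C3) and (6),

$$
\|W_jB_j\|_r\le e^{c_0(1+ja)}\{2L_1Lah\,(L_1La)^{j-1}\}^{1/r}.
$$

For small $a_0$ these bounds sum to $O\{(ah)^{1/r}\}$. Minkowski's inequality completes (S1).

**Step 2: Uniform fluctuations.** On a ball in $\mathbb R^D$, Sobolev's inequality bounds $\sup|f|^2$ by a constant times $\sum_{|\iota|\le D}\int|\partial^\iota f|^2$. Apply it to $\mathbb P_n\psi-\mu$ and to its Jacobian. Their expected squared suprema are $\lesssim EX^2/n\lesssim(nah)^{-1}$.

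Let $\epsilon_n$ be the supremum of $|\bar Z-\bar z|+|\partial\bar Z-\partial\bar z|$ over the relevant bounded set of $b$. It is bounded, and the same argument gives $E\epsilon_n^2\lesssim1/n$. Both $U-\mathbb P_n\psi$ and its Jacobian are

$$
\lesssim\epsilon_n\mathbb P_nX\lesssim\epsilon_n+|\mathbb P_nX-EX|.
$$

Hence

$$
E\sup_\Theta\big(|U-\mu|^2+|\partial U-\partial\mu|^2\big)\lesssim(nah)^{-1}. \tag{S2}
$$

**Step 3: Curvature.** For any fixed $c>0$, apply Jensen's inequality under the conditional law tilted by $\gamma(t,u)$. This gives

$$
E\{\gamma(t,u)e^{-c\Gamma}\mid Z\}\ge\exp\{-cE(\Gamma^2\mid Z)\}\gtrsim1. \tag{S3}
$$

So the density of $(T_{(1)},V_{(1)})$ is bounded below on $(0,a_0]\times[0,1]$. The first gap contributes

$$
a^{-1}E\big[\mathbb 1\{T_{(1)}\le a\}K_h(V_{(1)}-v)\,(xx^{\mathrm T})\otimes\partial\bar z(b)\big]
$$

to $-\partial\mu$, where $x$ and $b$ are evaluated at the first mark.

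The matrix $\partial\bar z(b)$ is a tilted covariance of $Z$, so it is uniformly positive definite for bounded $b$. The matrix $\int Kxx^{\mathrm T}$ is positive definite as well. The contribution of the first gap is therefore uniformly positive definite. By (S1), later gaps contribute $O(a)$. For small $a_0$, integration along segments yields

$$
|\mu(\theta)-\mu(\theta^*)|\gtrsim|\theta-\theta^*|\quad\text{on }\Theta. \tag{S4}
$$

**Step 4: Bias.** In $\psi(\theta^*)$, replace the local polynomial by $\beta(V_{(j)})$. This changes the mean by $O(h^s)$.

Next replace $\omega_{(j)}$ by $I_{(j)}$. In (D3) the mean does not change. In (D1) and (D2) only terms with $j>m$ are affected. Subtracting (5) from its limit as $m\to\infty$ shows that these terms contribute $O(\zeta)$.

By that limit and $E(\gamma\mid Z)=1$, the mean after both replacements is

$$
\frac1a\int_0^a\!\!\int_0^1K_h(u-v)\lambda_0(t,u)\,x\Big(\frac{u-v}h\Big)\otimes E\big[e^{\beta(u)^{\mathrm T}Z}\{Z-\bar z(\beta(u))\}\big]\,du\,dt=0.
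$$

Thus $|\mu(\theta^*)|\lesssim h^s+\zeta$. Since $|U(\hat\theta)|\le|U(\theta^*)|$, inequality (S4) gives

$$
|\hat\theta-\theta^*|\lesssim|\mu(\theta^*)|+\sup_\Theta|U-\mu|.
$$

Together with (S2), this proves (7).

**Step 5: Rank weights.** In (D2) without feedback, the likelihood is symmetric in the completed pairs $(T_{(j)},V_{(j)})$. Given $Z$ and the unordered set of these pairs, their order is uniform. The $r$th longest gap is a record exactly when it precedes the $r-1$ longer ones, which has probability $1/r$.

The rank versions of $\psi$ and $X$ are therefore conditional expectations of the record versions. The function $\mu$ is unchanged, and the moments of $X$ can only decrease. Hence (S2), (S4) and (7) continue to hold.

**Step 6: Normality.** Let $\tau'=\tau$ in (D2) and $\tau'=a_0$ otherwise. On the event $\{T_{(1)}\le a,\ T_{(2)}>\tau'\}$, only the first gap contributes to $\psi$, for either choice of weights. We have $\Pr(T_{(2)}>\tau'\mid\mathcal H_2)\ge e^{-L_1\Gamma\tau'}$, and $EW_1^2\ge1$ in (D3). By (S3), the eigenvalues of $ah\,E\psi(\theta^*)^{\otimes2}$ are bounded below by a constant times the smallest eigenvalue of $(\int K^2xx^{\mathrm T})\otimes\operatorname{Cov}(Z)$. They are bounded above by (S1).

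It suffices to work along subsequences on which $ah\,E\psi(\theta^*)^{\otimes2}\to\Lambda$ and $\partial\mu(\theta^*)\to A$. Both limits are invertible. By (S2) and Steps 3 and 4, with probability tending to one $\hat\theta$ is interior and $\partial U(\hat\theta)$ is invertible. The first-order condition for minimizing $|U|^2$ then gives $U(\hat\theta)=0$.

By Step 2, $U(\theta^*)=\mathbb P_n\psi(\theta^*)+O_p(n^{-1/2})$. The remainder is negligible because $ah\to0$, and $\sqrt{nah}\,\mu(\theta^*)\to0$ by assumption. Lyapunov's condition holds, since

$$
(ah)^2E|\psi(\theta^*)|^4/n\lesssim(nah)^{-1}\to0.
$$

Expanding $U$ about $\theta^*$ gives $\sqrt{nah}(\hat\theta-\theta^*)\to N(0,A^{-1}\Lambda A^{-\mathrm T})$ in distribution.

The same fourth-moment bound gives $ah\,\mathbb P_n\psi(\theta^*)^{\otimes2}\to\Lambda$ in probability. Finally, $|\hat\psi_i(\hat\theta)-\psi_i(\theta^*)|\lesssim X_i(\epsilon_n+|\hat\theta-\theta^*|)$ and $\hat A\to A$ in probability. The sandwich estimator is therefore consistent. ∎

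## S3 Proof of Theorem 3 (Minimax Rates)

### Upper bounds

Use (7) with $h\asymp(na)^{-1/(2s+1)}$, or with $h$ fixed if $s=\infty$. The root mean squared error is then $\lesssim(na)^{-\alpha}+\zeta$.

- In (D1), $\zeta\lesssim a^k$. Take $a=n^{-1/\{k(2+1/s)+1\}}$.
- In (D2) under (C3), $\zeta\le L(L_1La)^{\lfloor\tau/a\rfloor}$. This is $n^{-1+o(1)}$ for $a=\tau\log\log n/\log n$.
- In (D2) under (C3′), $\zeta\le2^{-m}E\Gamma+E[\Gamma\,\mathbb 1\{2L_1\Gamma a>1\}]\lesssim e^{-c/a}$ for some $c>0$. Take $a=c/\log n$.
- In (D3), take $a=a_0$.

### Tools for the lower bounds

From now on there is no feedback. A *history* is one patient's observed sequence of gaps and marks. Let $Y(t)$ count its gaps, complete or censored, that are longer than $t$. An infinite gap in (D1) counts as censored at infinity.

For a fixed hazard surface $g$, let $p[g]$ be the density of the history. It is the product of the gap densities at the completed gaps and the survival function at the censored gap, if there is one. If $g'=g(1+\rho)$, the counting-process likelihood and the inequality $(1+\rho)\log(1+\rho)-\rho\le\rho^2$ give

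$$
\mathrm{KL}(p[g'],p[g])\le E_{g'}\int_0^\infty Y(t)\int_0^1g\rho^2\,du\,dt. \tag{S5}
$$

For uniformly bounded hazards, the expected number of observed gaps is bounded in every design. Hence $E\int_0^aY\lesssim a$.

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two admissible laws have targets $\delta$ apart, and their samples are within total variation distance $3/4$, then $\mathcal R_n\gtrsim\delta$. That distance is at most $(nH^2)^{1/2}$, where $H$ is the Hellinger distance for one patient, and $H^2\le\mathrm{KL}\le\chi^2$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\phi(0)=1$. For $s<\infty$, let

$$
\Delta(u)=\delta\,\phi\{(u-v)/(\delta/c_1)^{1/s}\}\,(1,0,\dots,0)^{\mathrm T}.
$$

For $s=\infty$, omit the factor $\phi$. If $c_1$ is a small constant and $\delta$ is small, $\Delta$ satisfies the bounds in (C2) with $L/2$ in place of $L$. Put

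$$
\kappa=2\delta,\qquad r_z(u)=(e^{\Delta(u)^{\mathrm T}z}-1)/\kappa.
$$

Then $|r_z|\le1$, and $r_z$ vanishes outside an interval of marks of length $\ell\lesssim\delta^{1/s}$.

The following lemma hides a prescribed change in the mean hazard at all gap times beyond $a$.

**Lemma 1.** *Let $m\ge1$, $0<a'<a$ and $0<x_*\le1/2$. There are numbers $\nu_0,\dots,\nu_m$ with $\sum\nu_l=0$ and $\|\nu\|:=\sum|\nu_l|\le(2e/x_*)^m$. For each measurable $r:[0,1]\to[0,1]$ there are hazard surfaces $g_{0,r},\dots,g_{m,r}$ such that:*

1. *$0\le g_{l,r}\le g_{\max}:=\max\{1,2x_*/(a-a')\}$, and $g_{l,r}$ does not depend on $r$ for $t\le a$;*
2. *$\sum_l\nu_lg_{l,r}(t,u)=r(u)$ for all $t>a$;*
3. *$\sum_l\nu_l\,p[g_{l,r}]$ does not depend on $r$ at any history with $Y(a')\le m$.*

*Proof.* Put $x_l=lx_*/m$ and $\nu_l=\prod_{i\ne l}(x_l-x_i)^{-1}$. These divided-difference weights annihilate polynomials of degree less than $m$. Their norm is $\|\nu\|=(2m/x_*)^m/m!\le(2e/x_*)^m$.

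Let $y$ solve

$$
y'(t)=-\Big(\int_0^1r\Big)\prod_{i=0}^m\{y(t)-x_i\},\qquad y(a)=1.
$$

Since $x_*=x_m$ is an equilibrium, the solution exists for all $t\ge a$ and stays in $(x_*,1]$. Define a survival function $S_l$ and a density $f_l$ as follows.

| Range | $S_l(t)$ | $f_l(t,u)$ |
|---|---|---|
| $t\le a'$ | $1$ | $0$ |
| $a'<t\le a$ | $1-x_l(t-a')/(a-a')$ | $x_l/(a-a')$ |
| $t>a$ | $y(t)-x_l$ | $r(u)\prod_{i=0}^m\{y(t)-x_i\}$ |

Then $S_l$ is continuous and $-S_l'=\int f_l\,du$. Set $g_{l,r}=f_l/S_l$. For $t>a$ this equals $r(u)\prod_{i\ne l}\{y(t)-x_i\}$, which lies in $[0,1]$. Property 1 follows. Property 2 is the Lagrange interpolation formula for the constant function one.

For property 3, each factor of $p[g_{l,r}]$ is affine in $x_l$, and gaps of length at most $a'$ give factors free of $x_l$. There are three cases.

- If no gap exceeds $a$, then no factor involves $r$.
- If a completed gap exceeds $a$, its factor is free of $x_l$. The likelihood then has degree less than $m$ in $x_l$, so the sum is zero.
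- If only the censored gap exceeds $a$, the part involving $r$ is a value of $y$ times a polynomial of degree less than $m$. This part is annihilated. ∎

### Two hypotheses

Apply Lemma 1 with $a'=a/2$. Take $\kappa\le1/4$ and $\pi\in(0,1/2]$ such that

$$
\pi g_{\max}\le1/2,\qquad\kappa\|\nu\|\le\pi/2. \tag{S6}
$$

Given $Z=z$, let $r^\pm$ be the positive and negative parts of $r_z$. The patient's hazard surface is drawn as follows.

*Special types.* The surface $g_{l,r^\pm}$ has probability $\pi|\nu_l|/(2\|\nu\|)$ under hypothesis 0. Under hypothesis 1 it has probability $\pi|\nu_l|/(2\|\nu\|)\pm\kappa\nu_l$. These probabilities are nonnegative by (S6), and they total $\pi$ under both hypotheses.

*Ordinary type.* Let $\bar g$ be the mean surface among special types under hypothesis 0. With probability $1-\pi$, the surface under the two hypotheses is, respectively,

$$
g^0=\frac{1-\pi\bar g}{1-\pi},\qquad g^1=g^0+\frac{\kappa r_z(u)\mathbb 1\{t\le a\}}{1-\pi}.
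$$

Both lie in $[1/4,3]$.

The mean surface is $1$ under hypothesis 0. By properties 1 and 2, it is $1+\kappa r_z=e^{\Delta^{\mathrm T}z}$ under hypothesis 1. So (1) holds with $\lambda_0=1$, and with $\beta=0$ or $\beta=\Delta$. The frailty is at most $e^\delta g_{\max}$ for special types and at most $e^\delta(1+\kappa)/(1-\pi)$ for the ordinary type.

Consider an intermediate law with the special probabilities of hypothesis 0 and the ordinary surface $g^1$. By convexity and (S5), its Kullback–Leibler divergence from hypothesis 0 is $\lesssim a\kappa^2\ell\lesssim a\delta^{1/\alpha}$. By property 3, it agrees with hypothesis 1 on histories with $Y(a/2)\le m$.

Take $\delta=c(na)^{-\alpha}$, with $c$ small and independent of $a$. We obtain $\mathcal R_n\gtrsim(na)^{-\alpha}$ provided three things hold: (S6), the frailty condition, and $Y(a/2)\le m$ for all $n$ patients with probability tending to one.

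### Choice of parameters

Under (C3), fix $\pi\le1/2$ with $1/(1-\pi)<L$, and take $x_*=a/4$. Then $g_{\max}=1$ and $\|\nu\|\le(8e/a)^m$. Condition (C3) holds for small $\delta$.

*Design (D1).* Take $m=k$ and $a=n^{-1/\{k(2+1/s)+1\}}$. Then $\delta=ca^k$, so (S6) holds for small $c$. The lower bound also applies to the larger class (C3′).

*Design (D2) under (C3).* Take $m=\lceil2\tau/a\rceil$ and $a=A\log\log n/\log n$. Then $\|\nu\|\le n^{2\tau/A+o(1)}$, while $\delta=n^{-\alpha+o(1)}$. So (S6) holds for $A=4\tau/\alpha$ and large $n$.

*Design (D2) under (C3′).* Take $m=\lceil2\tau/a\rceil$, $x_*=1/2$, $\pi=e^{-5/a}$ and $a=A/\log n$. Now $g_{\max}=2/a$, and for large $n$,

$$
E(e^{\Gamma/L}\mid Z)\le e^{\{1+o(1)\}/L}+\pi e^{4/a}\le e.
$$

Also $\|\nu\|/\pi\le(4e)^me^{5/a}\le n^{\alpha/2}$ if $A$ is large. So (S6) holds.

*Design (D3).* Comparing the hazards $1$ and $e^{\Delta^{\mathrm T}z}$ without frailty gives $\mathcal R_n\gtrsim n^{-\alpha}$, by (S5) and $EC<\infty$.

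Suppose (6) fails. For each integer $j$ there is then a $\tau_j\ge1$ with $G(\tau_j)<e^{-j\tau_j}$. Put $n_j=\lfloor e^{j\tau_j/2}\rfloor$. With probability tending to one, all $n_j$ follow-up times are below $\tau_j$.

Fix any $a\in(0,1)$ and take $m=\lceil2\tau_j/a\rceil$. Then $\|\nu\|\le n_j^{o(1)}$, so (S6) holds for large $j$. Hence $\liminf_jn_j^\alpha\mathcal R_{n_j}\gtrsim a^{-\alpha}$. Letting $a\downarrow0$ completes the proof. ∎

## S4 Proof of Theorem 4 (Independent and Smooth Frailty)

The upper bound follows from Theorem 3. For the lower bound, all covariate groups must now share one frailty law. We construct perturbations of that law that are visible in one group only.

Let $\mathcal Z$ be the support of $Z$. Choose a constant vector $\beta^0$ with $|\beta^0|\le L/2$ such that $\vartheta_z=\exp(\beta^{0\mathrm T}z)$ satisfies

$$
|k\vartheta_z-k'\vartheta_{z'}|\gtrsim k^{-2}\quad\text{for all }z\ne z'\text{ and integers }k,k'\ge1. \tag{S7}
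$$

Almost every $\beta^0$ in that ball qualifies. Indeed, the Borel–Cantelli lemma gives $\inf_{k,k'}k^2|kx-k'|>0$ for almost every real $x$. We apply this to the finitely many ratios $\vartheta_z/\vartheta_{z'}$.

Let $a$ be small, and put $m=\lceil2\tau/a\rceil$ and $N=m|\mathcal Z|$. Divide $(a/2,a]$ into consecutive cells $(t_{i-1},t_i]$, $i=1,\dots,N$, of width $w=a/(2N)\asymp m^{-2}$. On cell $i$ place the bump

$$
\phi_i(t)=w^{J+1}\phi\{(2t-t_{i-1}-t_i)/w\}.
$$

All bumps have the same integral $w_1\asymp w^{J+2}$. For a history in group $z$, define

$$
\rho_i=\prod_{j\le M}\{1-\phi_i(T_{(j)})\}\,\exp\Big(\vartheta_z\int Y\phi_i\,dt\Big).
$$

Suppose $g=1$ on $(a/2,a]$ and $\sigma\in\{0,1\}^N$. Subtracting $\sum_i\sigma_i\phi_i$ from $g$ then multiplies $p[\vartheta_zg]$ by $\prod_i\rho_i^{\sigma_i}$.

**Lemma 2.** *There are polynomials $\Phi_z(\rho)=\sum_{\sigma\in\{0,1\}^N}\nu_z(\sigma)\prod_i\rho_i^{\sigma_i}$, $z\in\mathcal Z$, with the following two properties.*

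1. *For every history in group $z$ with a gap longer than $a$, $\Phi_{z'}(\rho)=\mathbb 1\{z'=z\}$.*
2. *The norm $B=\sum_{z,\sigma}|\nu_z(\sigma)|$ satisfies $0\le\log B\lesssim m\log m$.*

*Proof.* Build a binary tree whose nodes carry one counter $k_z$ for each group. At the root every counter equals $m$. A node with exactly one positive counter is a leaf.

At any other node, of depth $i-1$, choose two groups $z\ne z'$ with positive counters. Put $A=\exp(w_1k_z\vartheta_z)$ and $A'=\exp(w_1k_{z'}\vartheta_{z'})$, and write

$$
1=\frac{\rho_i-A}{A'-A}+\frac{\rho_i-A'}{A-A'}.
$$

The edge to the first child carries the first fraction and lowers $k_z$ by one. The edge to the second child carries the second fraction and lowers $k_{z'}$ by one. The depth of the tree is less than $N$.

Let $\Phi_z$ be the sum, over leaves where $k_z$ is the positive counter, of the products of the fractions along their paths. Each variable occurs at most once on a path, and $\sum_z\Phi_z\equiv1$.

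Fix a history in group $z$. We claim that $Y(t_i)\le k_z$ at every node of depth $i$ reached by a path with nonzero product.

- At the root, $Y(a/2)\le2\tau/a\le m$.
- A step that leaves $k_z$ unchanged preserves the claim, because $Y$ is nonincreasing.
- Suppose step $i$ lowers $k_z$ from $k$ to $k-1$, so that $Y(t_{i-1})\le k$. If $Y(t_i)=k$, then no gap ends in cell $i$ and exactly $k$ gaps cross it. In that case $\rho_i=\exp(w_1k\vartheta_z)$ and the fraction vanishes. A nonzero product therefore requires $Y(t_i)\le k-1$.

If the history has a gap longer than $a$, then $Y(t_i)\ge1$ for all $i$. So $k_z$ stays positive on every path with nonzero product. Hence $\Phi_{z'}=0$ for $z'\ne z$, and $\Phi_z=1$.

For the norm, $1\le A,A'\lesssim1$, and (S7) gives $|A-A'|\gtrsim w_1m^{-2}\gtrsim m^{-2J-6}$. The coefficients of each fraction are thus $O(m^{2J+6})$. There are at most $2^N$ paths, each of length at most $N$, so $\log B\lesssim m\log m$. Finally, $B\ge1$ because $\sum_z\Phi_z\equiv1$. ∎

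**The hypotheses.** Take $a=A_0\log\log n/\log n$ and $\delta=c(na)^{-\alpha}$, with $\Delta,\kappa,r_z,\ell$ as in Section S3. Put $\eta=a^{J+1}$ and $\varepsilon=\kappa/\eta$. By Lemma 2, a large enough constant $A_0$ gives $B\le n^{\alpha/2}$. Hence, for large $n$,

$$
\varepsilon B\le a\qquad\text{and}\qquad\kappa\le\eta.
$$

Let $\chi(t)=\chi_0(t/a)$, where $\chi_0$ is a fixed smooth nondecreasing function equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define

$$
g_\sigma=1-\sum_i\sigma_i\phi_i(t),\qquad g_{\sigma,z}=g_\sigma+\eta\chi(t)r_z(u).
$$

Draw a surface $g$ independently of $Z$, with the following weights divided by $1+\varepsilon B$.

- The constant surface 1 has weight one.
- Each pair $(\sigma,z)$ has weight $\varepsilon|\nu_z(\sigma)|$. Under hypothesis 0 it uses $g_{\sigma,z}$ if $\nu_z(\sigma)>0$, and $g_\sigma$ otherwise. Under hypothesis 1 the two choices are exchanged.

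A patient in group $z$ has hazard $\vartheta_zg$ under hypothesis 0 and $\vartheta_z(1+\kappa r_z)g$ under hypothesis 1. This is model (1) with $\lambda_0=Eg$ and $\gamma=g/\lambda_0$, and with $\beta=\beta^0$ or $\beta^0+\Delta$. For every surface, $g-1$ and its first $J$ derivatives in $t$ are $O(a)$. Both hypotheses are therefore admissible for large $n$.

**Their distance.** Fix a group $z$, and write $p_x=p[\vartheta_z(1+x\chi r_z)]$. For $b=0,1$, let $\Psi_b$ be the weighted sum of $p[\vartheta_zg]$ over the surfaces that hypothesis $b$ assigns to the pairs $(\sigma,z')$. Then

$$
\Psi_0-\Psi_1=\varepsilon\sum_{z'}\Phi_{z'}(\rho)\big\{p[\vartheta_z(1+\eta\chi r_{z'})]-p_0\big\}=\varepsilon(p_\eta-p_0). \tag{S8}
$$

The second equality is Lemma 2 when some gap exceeds $a$. Otherwise both sides are zero.

Introduce the intermediate density $(p_\kappa+\Psi_1)/(1+\varepsilon B)$. Hypothesis 1 differs from it in two ways. The hazard of the main component changes only for $t\le2a$. The other components have total weight at most $a$, and their hazards are multiplied by $1+\kappa r_z$. By convexity and (S5), the divergence is $\lesssim a\kappa^2\ell$.

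Hypothesis 0 has density $(p_0+\Psi_0)/(1+\varepsilon B)$, with $\Psi_0\ge0$. By (S8), the chi-square divergence of the intermediate density from it is at most

$$
E_{p_0}\{\Lambda_\kappa-1-\varepsilon(\Lambda_\eta-1)\}^2,
$$

where

$$
\Lambda_x=\frac{p_x}{p_0}=\prod_{j\le M}\{1+x\chi(T_{(j)})r_z(V_{(j)})\}\exp\Big(-x\vartheta_z\int r_z\,du\int Y\chi\,dt\Big).
$$

Because $\varepsilon\eta=\kappa$, the first-order Taylor terms cancel. The expression being squared is therefore at most $\kappa\eta\sup_{0\le x\le1}|\Lambda_x''|$ in absolute value.

Let $N'$ count the events with marks in the interval of length $\ell$ that supports $r_z$. Then $|\Lambda_x''|\lesssim2^{N'}(N'+\ell)^2$. Under $p_0$, $N'$ is Poisson with mean $\vartheta_z\tau\ell$, so $E\{4^{N'}(N'+\ell)^4\}\lesssim\ell$. The chi-square divergence is thus $\lesssim\kappa^2\eta^2\ell\le a\kappa^2\ell$.

By the triangle inequality, the two hypotheses satisfy $H^2\lesssim a\delta^{1/\alpha}=c^{1/\alpha}/n$. For small $c$, the two-point bound gives $\mathcal R_n\gtrsim(na)^{-\alpha}$. ∎

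## S5 Proof of Theorem 5 (Width of the Identified Set)

For the upper bound, apply (5) with window $t$, $g=1$ and $m=\lfloor\tau/t\rfloor$. The number of records of length at most $t$ among the first $m$ gaps is observable. Its mean falls short of $E\int_0^t\int_0^1\lambda$ by an amount in $[0,(Lt)^{m+1}]$. Hence $w(t)\le(Lt)^{m+1}$.

For the lower bound, fix $\eta\in(0,1/2)$ and apply Lemma 1 with

$$
a=(1-\eta)t,\qquad a'=(1-2\eta)t,\qquad x_*=\eta t/2,\qquad m=\lceil\tau/a'\rceil.
$$

Then $g_{\max}=1$. Using the constant functions $r=1$ and $r=0$, let the first law assign probability $(|\nu_l|+\nu_l)/(2\|\nu\|)$ to $g_{l,1}$ and $(|\nu_l|-\nu_l)/(2\|\nu\|)$ to $g_{l,0}$. Let the second law exchange these probabilities.

By property 3, the two laws generate the same observed data. By properties 1 and 2, their mean cumulative hazards at $t$ differ by

$$
\eta t/\|\nu\|\ge\eta t\,\{\eta t/(4e)\}^m.
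$$

Take logarithms in both bounds, let $t\downarrow0$, and then let $\eta\downarrow0$. ∎
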